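# A Short Privacy Proof for Decentralized Learning with Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model is trained by passing it along a random walk, each participant sees only a few of the iterates. Cyffers, Bellet and Upadhyay (2024) quantify the resulting privacy between two nodes by a formula involving a matrix logarithm. We derive this formula from one change of measure and one counting estimate, without using an amplification, weak convexity or composition theorem. The derivation exposes a factor that accounts for repeated visits to a node. This factor cannot be omitted: the published theorem is false as stated, already on the star graph. For the original algorithm, we recover the published bound when returns are not too likely and, with more noise, on vertex-transitive graphs. If nodes space out their contributions, the bound holds on every graph, at the published noise level and with constant one.

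## 1. Introduction

Decentralized learning lets the nodes of a network fit a common model without a server. In a random walk algorithm, the model is carried by a token. Its current holder takes a noisy gradient step and hands it to a neighbor. A curious node $v$ therefore sees an update of another node $u$ only after further noise has been added along the way.

The main result of Cyffers, Bellet and Upadhyay (2024, Theorem 3) measures this effect. Consider $T$ steps of a walk with symmetric transition matrix $W$ on $n$ nodes, and let $J=\frac1n\mathbf 1\mathbf 1^\top$. Their theorem states that, for noise level $\sigma^2\ge 2\alpha(\alpha-1)$, the Rényi privacy loss of order $\alpha$ satisfies

$$
\varepsilon_{u\to v}\le \mathcal O\Big(\frac{\alpha T}{\sigma^2 n}\,B_{uv}\Big),
\qquad
B_{uv}:=\frac{\ln T}{n}-\ln(I-W+J)_{uv}. \tag{1}
$$

Their proof imports four results. Amplification by iteration and weak convexity of the Rényi divergence bound the loss of one contribution of $u$. Composition adds up these losses, and Markov chain concentration bounds their number.

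The composition step is not valid. If $u$ contributes $K$ times between two observations of $v$, all $K$ updates can push the same observation in the same direction. The loss then scales as $K^2$ rather than $K$.

**Our Contributions.** We cannot prove (1) in its stated generality, because it is false. We prove a corrected statement for arbitrary graphs by a more elementary argument. We reveal the whole walk to the observer and shift the noise so that two neighboring executions agree whenever the token is at $v$. The rest is a count of visits. Specifically:

1. We prove the formula on every graph and at every noise level, with an explicit factor $\Gamma$ (Theorem 1). Appendix A contains the entire proof.
2. We deduce (1) when returns to $u$ are not too likely, and on all graphs when contributions are spaced (Corollary 1).
3. In a separate refinement, we find the worst-case size of the missing factor up to a logarithm, and obtain (1) on vertex-transitive graphs under more noise (Theorem 2).
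4. We show that, for the original algorithm, both the factor and the noise threshold must depend on the graph (Theorems 3 and 4).

## 2. Related Work

**Network differential privacy.** Cyffers and Bellet (2022) introduced this model and treated rings and complete graphs. The pairwise version is due to Cyffers et al. (2022). The closest work is Cyffers et al. (2024), from which we take the problem, the formula and the idea of summing matrix powers into a logarithm. Li et al. (2025) refine that analysis with hitting times and $f$-DP, again by bounding one visit and then composing. We are not aware of an earlier counterexample to (1).

**Amplification by iteration.** Feldman et al. (2018) showed that later noise protects earlier updates, and Balle et al. (2019) gave a proof by coupling. Steering an auxiliary process toward the true one goes back to Arnaudon et al. (2006). It was developed in discrete time by Altschuler and Chewi (2023) and for privacy by Bok et al. (2024). Lemma 1 below is a version of this known device, proved from scratch and applied to all observations at once.

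**Limiting participation.** Our cutoff after $n$ steps resembles the fictive observations used for summation by Cyffers and Bellet (2022). A minimum separation between contributions is standard in centralized private training (Choquette-Choo et al., 2023).

## 3. Problem Setting and Background

Each of $n$ nodes $w$ holds a dataset that defines a loss $f_w$ on $\mathbb R^d$. Throughout, $u\ne v$ are fixed nodes, and $\mathcal D,\mathcal D'$ differ only in the data of $u$.

### 3.1 Random Walks

The positions $v_0,v_1,\dots$ of the token form a Markov chain that does not depend on the data. Its start is arbitrary. Its transition matrix $W$ is symmetric and irreducible, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge-1$. We write $W^i_{uv}=(W^i)_{uv}$ and

$$
\rho=1-\lambda_2,\qquad T_0=\big\lceil\max\{n,\ \rho^{-1}\ln(2n)\}\big\rceil .
$$

### 3.2 Privacy Threat Model

Let $x_t$ be the value of the token at time $t$. The view $\mathcal O_v$ consists of the triples $(t,x_t,v_{t+1})$ with $v_t=v$. For $\alpha>1$, the loss $\varepsilon_{u\to v}$ is the supremum of $D_\alpha(\mathcal O_v(\mathcal D)\,\|\,\mathcal O_v(\mathcal D'))$ over neighboring datasets, where

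$$
D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\int P^\alpha Q^{1-\alpha}.
$$

The main proof needs two facts about $D_\alpha$. The first is data processing: applying the same map to $P$ and $Q$ does not increase the divergence (van Erven and Harremoës, 2014). The second follows by completing the square. If $\varphi$ is the density of $\mathcal N(0,\sigma^2I)$, then

$$
\int\varphi(\xi)^\alpha\varphi(\xi+m)^{1-\alpha}\,d\xi=e^{\theta\|m\|^2},
\qquad \theta:=\frac{\alpha(\alpha-1)}{2\sigma^2}. \tag{2}
$$

## 4. Private SGD with Random Walks

From a fixed $x_0$, the algorithm computes

$$
x_{t+1}=x_t-\gamma\big(g_{v_t}(x_t,\zeta_t)+\eta_t\big),\qquad \eta_t\sim\mathcal N(0,\Delta^2\sigma^2I),\quad 0\le t<T,
$$

where $g_w$ is a stochastic gradient of $f_w$ and the $\zeta_t$ are independent sampling seeds.

**Assumption 1.** Each map $x\mapsto x-\gamma g_w(x,\zeta)$ is 1-Lipschitz. Changing the data of $u$ changes $g_u(x,\zeta)$ by at most $\Delta$ in norm.

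The original proof also needs this assumption, in order to apply amplification by iteration. The Lipschitz condition holds for smooth convex losses and a small enough step size.

A node *contributes* when it uses its gradient. Otherwise it only adds noise. We consider two ways of limiting $u$ to $N$ contributions.

- **Capped rule.** The node contributes on its first $N$ visits. This is the rule of Cyffers et al. (2024, Appendix B), who take $N=\mathcal O(T/n)$. The choice $N=T$ means no cap.
- **Spaced rule.** The node contributes unless it did so in the previous $n-1$ steps. Here $N=\lceil T/n\rceil$.

The other nodes may follow any rule that depends only on the walk.

## 5. Privacy Analysis

Under the capped rule, let $r$ be the probability that the walk from $u$ returns to $u$ in fewer than $n$ steps without visiting $v$. Under the spaced rule, let $r=0$. We use the convention $0^0=1$.

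**Theorem 1.** *Under Assumption 1, for either rule and all $\sigma>0$ and $T\ge1$,*

$$
\varepsilon_{u\to v}\le\Gamma\,\frac{\alpha N}{\sigma^2}\,S_{uv},
\qquad
S_{uv}=\frac1n+\sum_{i=1}^{n-1}\frac{W^i_{uv}}i,
\qquad
\Gamma=\frac12\sum_{k=1}^Nk^2r^{k-1}e^{\theta k}.
$$

*If $T\ge21T_0$, then $S_{uv}\le B_{uv}$.*

*Sketch of proof.* Each contribution separates the two executions by at most one unit. Closing a distance $a$ in one step costs $a^2$. A group of $K$ contributions whose last member comes $L$ steps before the next observation can therefore be hidden at cost $\min(K,K^2/L)$. The event $\{K=k,L=i\}$ has probability at most $r^{k-1}W^i_{uv}$. Summing over $k$ gives $\Gamma$, and summing over $i$ gives $S_{uv}$. See Appendix A. ∎

**Corollary 1.** *Let $T\ge21T_0$.*

*(a) Suppose $\sigma^2\ge2\alpha(\alpha-1)$. On every graph, a single contribution costs at most $\alpha B_{uv}/\sigma^2$, and the spaced rule gives*

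$$
\varepsilon_{u\to v}\le\frac{\alpha T\ln T}{\sigma^2n^2}-\frac{\alpha T}{\sigma^2n}\ln(I-W+J)_{uv}.
$$

*(b) Suppose $\sigma^2\ge2\alpha(\alpha-1)$. The capped rule with $N=\mathcal O(T/n)$ satisfies (1) whenever $r\le3/4$, and in particular whenever $\rho\ge1/2$.*

*(c) Suppose $\sigma^2\ge2\alpha(\alpha-1)/\rho$. On every graph, the capped rule gives $\varepsilon_{u\to v}\le106\,\rho^{-3}\alpha NB_{uv}/\sigma^2$.*

**Remark 1.** The condition $T\ge21T_0$ takes the place of an $\mathcal O(\lambda_2^T)$ remainder that the original proof discards. Some such condition is needed. For $W=(1-p)I+pJ$, we have $\ln(I-W+J)=(\ln p)(I-J)$, so $B_{uv}=\ln(pT)/n$ is negative for $T<1/p$.

**Remark 2.** Our upper bounds remain valid if $v$ learns the entire walk. In particular, senders need not be anonymous.

**Remark 3.** As in the original paper, the cap can be removed at the price of an additive $\delta'$ in the resulting $(\varepsilon,\delta)$ guarantee. It suffices to account with $N=\lceil2T/n+4/\rho\rceil\lceil\log_2(1/\delta')\rceil$ (Appendix B).

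### 5.1 Interpretation of the Correction via Repeated Visits

The quantity $B_{uv}$ describes how quickly one update travels from $u$ to $v$. The factor $\Gamma$ describes how many updates travel together. Let $R$ be the expected number of visits to $u$ before reaching $v$, for a walk started at $u$. This is the effective resistance between $u$ and $v$ for the conductances $W$, and $R\le2/\rho$. A finer count gives a correction that is at most linear in $R$.

**Theorem 2.** *Under Assumption 1 and the capped rule, let $T\ge21T_0$ and $\sigma^2\ge4R\alpha(\alpha-1)$. Then*

$$
\varepsilon_{u\to v}\le40\,\kappa\,\frac{\alpha(N+R)}{\sigma^2}\,B_{uv}
$$

*holds with $\kappa=R$. It holds with $\kappa=1$ if $W^s_{uu}\le W^s_{vv}$ for all $s$.*

At this noise level, (1) thus holds for all vertex-transitive walks, such as those on rings, tori and hypercubes, once $N+R=\mathcal O(T/n)$. The proof is in Appendix C and is not needed for Theorem 1.

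### 5.2 Application to Specific Graphs

Both examples below are aperiodic, use convex losses satisfying Assumption 1, and have $T\ge21T_0$ for large $n$. They apply without a cap and with any cap $N\ge T/n$. Proofs are in Appendix D.

**Star graph.** Let $v$ be the center. Set $W_{vw}=W_{wv}=1/n$ for all $w$, and $W_{ww}=1-1/n$ at each leaf. Then $(I-W+J)e_v=e_v$, so $B_{uv}=\ln(T)/n$. Formula (1) thus promises a leaf $u$ the same privacy as on the complete graph, although $v$ sees the token just before and just after each stay at $u$.

**Theorem 3.** *On this star there are neighboring datasets with the following properties.*

*(a) For $T=10n^2$, large $n$, and all $\alpha,\sigma$, we have $\varepsilon_{u\to v}\ge\alpha n/(64\sigma^2)$. The bound (1) is $\mathcal O(\alpha\ln(n)/\sigma^2)$.*

*(b) For $T=\lceil n^{9/4}\rceil$ and $\sigma^2=\sqrt n$, the total variation distance between the two views tends to $1$. For fixed $\alpha$, the bound (1) tends to $0$.*

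Here $R=n$, so (a) shows that $\kappa=R$ is optimal in the worst case up to a logarithm. By (b), allowing a failure probability does not rescue (1).

**Lazy complete graph.** At the published noise level, even vertex-transitivity and a constant spectral gap are not enough.

**Theorem 4.** *Let $W=0.9I+0.1J$, $T=n^2$, $\alpha=2$ and $\sigma^2=4$. There are neighboring datasets with $\varepsilon_{u\to v}\ge(n-1)/30-4\ln(10n)$. The bound (1) is $\mathcal O(\ln n)$.*

## 6. Conclusion

A single change of measure reduces the privacy of random walk SGD to counting visits. This gives a short derivation of the matrix logarithm formula and shows that repeated visits must be either paid for or prevented. Spacing prevents them on every graph. It also changes which gradients are used, and we have not analyzed its effect on convergence.

## Appendix A. Proof of Theorem 1

Extend the walk to all times, allowing $u$ at most $N$ contributions in total. Let $c_t=1$ if $u$ contributes at time $t$, and $c_t=0$ otherwise. A *schedule* is a sequence $a_t\ge0$, which may depend on the whole walk, such that the recursion

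$$
z_0=0,\qquad z_{t+1}=\max(z_t+c_t-a_t,\,0)
$$

gives $z_t=0$ at every $t\le T$ with $v_t=v$.

**Lemma 1.** *Every schedule satisfies $e^{(\alpha-1)\varepsilon_{u\to v}}\le\mathbb E\exp\big(\theta\sum_ta_t^2\big)$.*

*Proof.* Let $\omega$ consist of the walk and the seeds, and divide the token by $\gamma\Delta$. Given $\omega$, step $t$ applies a map $F_t$ (on $\mathcal D$) or $F'_t$ (on $\mathcal D'$) and adds $\mathcal N(0,\sigma^2I)$ noise. By Assumption 1,

$$
\|F_t(x)-F'_t(y)\|\le\|x-y\|+c_t .
$$

For any vectors $\xi=(\xi_0,\dots,\xi_{T-1})$, set $y_0=x_0$ and

$$
x_{t+1}=F_t(x_t)+\xi_t,\qquad y_{t+1}=F'_t(y_t)+\xi_t+m_t,
$$

where $m_t$ is the projection of $F_t(x_t)-F'_t(y_t)$ onto the ball of radius $a_t$ about $0$. By induction, $\|x_t-y_t\|\le z_t$. So $x$ and $y$ give $v$ the same view, as a function of $(\omega,\xi)$.

Define two laws for $(\omega,\xi)$, both giving $\omega$ its true distribution. Under $P$, the $\xi_t$ are independent $\mathcal N(0,\sigma^2I)$, so $x$ is an execution on $\mathcal D$. Under $Q$, draw successively $\xi_t\sim\mathcal N(-m_t,\sigma^2I)$, which is possible because $m_t$ depends only on $\omega,\xi_0,\dots,\xi_{t-1}$. Given $\omega$, the vectors $\xi_t+m_t$ are then independent $\mathcal N(0,\sigma^2I)$, so $y$ is an execution on $\mathcal D'$.

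By data processing, it suffices to bound

$$
\int P^\alpha Q^{1-\alpha}=\mathbb E_\omega\int\prod_{t<T}\varphi(\xi_t)^\alpha\varphi(\xi_t+m_t)^{1-\alpha}\,d\xi .
$$

Integrate out $\xi_{T-1},\dots,\xi_0$ in this order. By (2), step $t$ gives a factor of at most $e^{\theta a_t^2}$. ∎

**The schedule.** Put two consecutive contributions in the same *burst* if they are fewer than $n$ steps apart and the token does not visit $v$ between them. Consider a burst of $K$ contributions, the last at time $s$. Let $L$ be the minimum of $n$ and the time from $s$ to the next visit to $v$. The burst *ends* at time $s+L$. This is a stopping time, and it comes no later than the next burst or the next visit to $v$.

If $K\le L$, set $a_t=K/L$ for $s\le t<s+L$. Otherwise set $a_t=1$ at each of the $K$ contributions. Set all remaining $a_t$ to zero. In both cases $z$ is back to zero when the burst ends, so this is a schedule. The burst adds

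$$
C=\min(K,\ K^2/L)
$$

to $\sum_ta_t^2$.

**The count.** Condition on the walk up to the first contribution of a burst. To reach $k$ contributions, the burst must be prolonged $k-1$ times. By the strong Markov property, each prolongation has conditional probability at most $r$. For $L=i<n$, the walk must then go from $u$ to $v$ in $i$ steps. Hence

$$
\mathbb P(K=k,L=i)\le r^{k-1}W^i_{uv}\quad(i<n),\qquad \mathbb P(K=k,L=n)\le r^{k-1}.
$$

Since $e^x\le1+xe^x$,

$$
\mathbb E\,e^{\theta C}\le1+\theta\,\mathbb E\Big[\frac{K^2e^{\theta K}}L\Big]\le1+2\theta\,\Gamma S_{uv}.
$$

There are at most $N$ bursts, and the cost of each is determined by the time the next begins. Successive conditioning and Lemma 1 give

$$
\varepsilon_{u\to v}\le\frac N{\alpha-1}\ln(1+2\theta\,\Gamma S_{uv})\le\Gamma\,\frac{\alpha N}{\sigma^2}S_{uv}.
$$

**The closed form.** The symmetric matrix $W-J$ has eigenvalues $0,\lambda_2,\dots,\lambda_n\in[-1,1)$, and $(W-J)^i=W^i-J$. Therefore

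$$
-\ln(I-W+J)=\sum_{i\ge1}\frac{W^i-J}{i}.
$$

Let $m\ge T_0$. For $0<\lambda\le\lambda_2$, the tail $\sum_{i>m}\lambda^i/i$ is at most $e^{-\rho m}/(\rho m)\le1/n$. For $-1\le\lambda\le0$, it alternates and has modulus at most $1/m\le1/n$. So the tail of the matrix series has operator norm at most $1/n$. As $\sum_{i\le m}1/i\le1+\ln m$, we get

$$
\sum_{i=1}^m\frac{W^i_{uv}}i\le\frac{2+\ln m}n-\ln(I-W+J)_{uv}. \tag{3}
$$

Take $m=T_0\ge n$ and add $1/n$ to both sides. If $T\ge21T_0$, then $3+\ln T_0\le\ln T$, so $S_{uv}\le B_{uv}$. This proves Theorem 1. ∎

## Appendix B. Proofs of Corollary 1 and the Remarks

**Return probabilities.** We recall a classical Dirichlet form argument (see Levin and Peres, 2017, Chapter 9). Let $p$ be the probability that the walk from $u$ reaches $v$ before returning to $u$. Then $R=1/p$ and $r\le1-p$. Let $h(w)$ be the probability of hitting $u$ before $v$ from $w$. We have $h(u)=1$, $h(v)=0$, and $(I-W)h=0$ at all other nodes. Thus

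$$
p=((I-W)h)_u=h^\top(I-W)h\ge\rho\|h-Jh\|^2\ge\rho/2 .
$$

**Corollary 1.** In (a), we have $\theta\le1/4$ and either $N=1$ or $r=0$. So $\Gamma=e^\theta/2<0.65$. For the spaced rule, also $N\le\frac{22}{21}\frac Tn$, which gives the claim.

For (b) and (c), let $q=re^\theta$. If $q<1$, then $\sum_kk^2q^{k-1}\le2(1-q)^{-3}$, so $\Gamma\le e^\theta(1-q)^{-3}$. In (b), $q\le\frac34e^{1/4}<0.97$, and $\rho\ge1/2$ implies $r\le3/4$. In (c), $\theta\le\rho/4\le1/2$ and $q\le(1-\rho/2)e^{\rho/4}\le1-\rho/4$. Hence $\Gamma\le64\sqrt e\,\rho^{-3}\le106\rho^{-3}$. ∎

**Remark 2.** The walk is part of $\omega$, so Lemma 1 is unchanged if the walk is added to the view.

**Remark 3.** From any start, the expected number of visits to $u$ in $T$ steps is at most $\sum_{t<T}W^t_{uu}\le T/n+2/\rho$. By Markov's inequality, there are more than $b=\lceil2T/n+4/\rho\rceil$ visits with probability at most $1/2$. By the strong Markov property, there are more than $jb$ with probability at most $2^{-j}$.

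So the event $E$ that $u$ has at most $N$ visits fails with probability at most $\delta'$. On $E$, capping $u$ has no effect. Add the walk to the view, as Remark 2 allows. For any set $A$ of views, applying the capped $(\varepsilon,\delta)$ guarantee to $A\cap E$ gives the uncapped $(\varepsilon,\delta+\delta')$ guarantee for $A$. ∎

## Appendix C. Proof of Theorem 2

We apply Lemma 1 with another schedule. A *round* starts at a visit to $u$ and ends at the next visit to $v$. The next round starts at the following visit to $u$. Rounds are independent and identically distributed. The number $K$ of visits to $u$ in a round is geometric with parameter $p=1/R$. The first $N$ visits lie in the first $M$ rounds, where $M\le N$ is a stopping time for the sequence of rounds and $M-1\sim\mathrm{Bin}(N-1,p)$.

**The schedule.** Let $\phi(i)=\mathbf 1\{i\le T\}/i$. In a round, let $d_1<\dots<d_K=\tau$ be the times from its visits to $u$ until its end. In each of the first $M$ rounds, and for each $j$, add $\phi(d_j)$ to $a_t$ on the last $d_j$ steps of the round.

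In a round that ends by time $T$, the unit added to $z$ by a contribution is fully removed between that contribution and the end of the round. So this is a schedule. Expanding the square, a round costs

$$
C=\sum_{j=1}^K(2j-1)\phi(d_j)\le2K,
$$

where the inequality uses $d_j\ge j$.

**One round.** Given $K=k$, a round consists of $k-1$ independent loops at $u$ and an independent final leg, with laws that do not depend on $k$. Hence $h_j=\mathbb E[\phi(d_j)\mid K=k]$ is the same for all $k\ge j$, and is nonincreasing in $j$. If $p=1$, set $h_j=0$ for $j\ge2$.

By hypothesis, $\theta\le p/8$. Let $q=(1-p)e^{p/2}$, so that $q^2\le1-p$ and $q\le1-p/2$. Then

$$
\beta:=\mathbb E\,e^{2\theta C}-1\le2\theta\,\mathbb E[Ce^{pK/2}]
\le4\theta\sum_jjh_j\sum_{k\ge j}pe^{p/2}q^{k-1}
\le8\sqrt e\,\theta\sum_jjh_jq^{j-1}.
$$

The terms $j=2k-1$ and $j=2k$ of the last sum add up to at most $4kh_k(1-p)^{k-1}$. Therefore

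$$
\beta\le32\sqrt e\,\theta R\;\mathbb E[K\phi(\tau)].
$$

**All rounds.** The sequence $e^{2\theta(C_1+\dots+C_m)}(1+\beta)^{-m}$ is a martingale of mean one. By optional stopping and Cauchy–Schwarz,

$$
\mathbb E\,e^{\theta(C_1+\dots+C_M)}\le\big(\mathbb E(1+\beta)^M\big)^{1/2}\le e^{\beta(1+pN)/2}.
$$

Lemma 1 now gives

$$
\varepsilon_{u\to v}\le8\sqrt e\,\frac{\alpha(N+R)}{\sigma^2}\,\mathbb E[K\phi(\tau)]. \tag{4}
$$

By the Markov property at each visit to $u$,

$$
\mathbb E[K\phi(\tau)]=\sum_{s\ge0}\sum_{i\ge1}\mathbb P_u(v_s=u,\,s<\tau)\,\mathbb P_u(\tau=i)\,\phi(s+i).
$$

This is at most $\kappa\sum_{i\le T}W^i_{uv}/i$ in both cases of the theorem:

- For $\kappa=R$, use $\phi(s+i)\le\phi(i)$, $\mathbb P_u(\tau=i)\le W^i_{uv}$ and $\sum_s\mathbb P_u(v_s=u,s<\tau)=R$.
- For $\kappa=1$, use $\mathbb P_u(v_s=u,s<\tau)\le W^s_{vv}$ and the first passage identity $\sum_{s+i=t}\mathbb P_u(\tau=i)W^s_{vv}=W^t_{uv}$.

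Finally, (3) and $B_{uv}\ge S_{uv}\ge1/n$ give $\sum_{i\le T}W^i_{uv}/i\le3B_{uv}$. Substitute in (4) and use $24\sqrt e<40$. ∎

## Appendix D. Lower Bounds for Specific Graphs

Take $d=\gamma=\Delta=1$, $x_0=0$ and $v_0=v$. On $\mathcal D'$ all losses are zero. On $\mathcal D$ the only change is $f_u(x)=-x$. The token is then the sum of the noises so far, plus, on $\mathcal D$, the number of contributions of $u$ so far.

**Proof of Theorem 3.** Let $K$ be the length of the first stay at $u$, and let $t_*$ be the time at which the token then returns to $v$. The variable $K$ is geometric with mean $n$. The mean time $H$ to reach $u$ from $v$ solves

$$
H=1+\tfrac1nH+\tfrac{n-2}n(n+H).
$$

So $H=n(n-1)$ and $\mathbb E\,t_*=n^2$.

If $t_*<T$, the view determines $K$ and $Y=x_{t_*}-x_{t_*-K-1}$. Given a walk with $t_*<T$ and $K\le N$, the variable $Y$ is Gaussian with variance $(K+1)\sigma^2$. Its mean is $K$ on $\mathcal D$ and $0$ on $\mathcal D'$.

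(a) By Markov's inequality, the event $A=\{t_*<T,\ n/2\le K\le n\}$ has probability at least $e^{-1/2}-e^{-1}-\frac1{10}-o(1)$. This exceeds $1/8$ for large $n$. Apply data processing to the statistic that equals $(K,Y)$ on $A$ and is constant elsewhere. By (2) and Jensen's inequality,

$$
\varepsilon_{u\to v}\ge\frac1{\alpha-1}\ln\mathbb E\exp\Big(\theta\,\mathbf 1_A\frac{K^2}{K+1}\Big)\ge\frac\alpha{2\sigma^2}\cdot\frac18\cdot\frac n4 .
$$

(b) With probability $1-o(1)$, we have $t_*<T$ and $n^{3/4}\le K\le n^{5/4}\le N$. Given such a walk, Chebyshev's inequality shows that the test $Y>K/2$ errs on either dataset with probability at most $4(K+1)\sigma^2/K^2\le8n^{-1/4}$. So the total variation distance tends to $1$, while (1) is $\mathcal O(\alpha n^{-1/4}\ln n)$. ∎

**Proof of Theorem 4.** The path $v,u,\dots,u,v$ with $n$ visits to $u$ has probability $\pi\ge(10n)^{-2}\,0.9^{\,n-1}$. Let $\psi_m$ be the density of $\mathcal N(m,4(n+1))$. On the event $v_{n+1}=v$, the observer sees $x_{n+1}$. Its sub-probability density on this event is at least $\pi\psi_n$ on $\mathcal D$ and at most $\psi_0$ on $\mathcal D'$. By data processing,

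$$
e^{\varepsilon_{u\to v}}\ge\pi^2\int\frac{\psi_n^2}{\psi_0}=\pi^2\exp\Big(\frac{n^2}{4(n+1)}\Big).
$$

Hence $\varepsilon_{u\to v}\ge(n-1)(\tfrac14+2\ln0.9)-4\ln(10n)$, and $\tfrac14+2\ln0.9>\tfrac1{30}$. By Remark 1, $B_{uv}=\ln(T/10)/n$, so (1) is $\mathcal O(\ln n)$. ∎
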